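# Federated EM without a warm start: spurious optima vanish at an exponential signal-to-noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for the Expectation-Maximization (EM) algorithm in a federated mixture of $K$ linear regressions assume a good initialization. We study when this assumption is needed. Suppose that the regression vectors are affinely independent, and that the number $n$ of observations per client exceeds a polynomial in $K$ and their condition number. We show that, at a high enough signal-to-noise ratio (SNR), every stationary point of the population likelihood other than the truth is unstable. With enough clients, unmodified EM then recovers all $K$ components from almost every initialization in any given ball. For $K\ge3$ the required SNR is exponential in $n$, and we prove that this is necessary. For three components forming an isosceles triangle, the threshold is $\log \mathrm{SNR}\asymp n\log(2\Delta_{\max}/\Delta_{\min})$.

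*MSC:* Primary 62H30; secondary 62H12. *Keywords:* federated learning, EM algorithm, global convergence, likelihood landscape.

## 1 Introduction

The clients of a federated system rarely share one data distribution. The federated mixture of linear regressions (FMLR) is a tractable model of this heterogeneity: each of $m$ clients holds $n$ observations from one of $K$ linear models, and the client's label is hidden. Tao, Chandak and Kulkarni (2024) analyze EM in this model. Their guarantees require starting within a quarter of the minimum separation $\Delta_{\min}$ of the truth. Their error bounds also grow with the maximum separation $\Delta_{\max}$, from which they argue that separation can be harmful.

The warm start looks unavoidable. For large $n$, the clients' least squares estimates resemble a sample from a well-separated Gaussian mixture. Such mixtures can trap EM once $K\ge3$, however large the separation (Jin et al., 2016). But the resemblance fails in the tails, and the tails decide what happens to a misplaced component. We therefore ask: *for which local sample sizes, noise levels and separations does federated EM actually need a warm start?*

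### 1.1 Our contributions

For every $K$, we show that the traps disappear when $n$ is polynomially large and the noise is small enough (Theorem 4.2). Empirical EM then converges globally, with no extra components, restarts, regularization or sample splitting (Theorem 4.3). To our knowledge, this is the first such guarantee for EM in a mixture of three or more regressions.

We also locate the transition. For fixed regression vectors it occurs at $\log\mathrm{SNR}\asymp n$, and a distant component delays it (Theorem 4.4 and Corollary 4.5). Thus more data per client, or a larger $\Delta_{\max}$, can create local optima.

Section 2 reviews related work and Section 3 describes the model. Section 4 states the results, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Related Work

**Clustered federated learning:** Ghosh et al. (2020) and Reisizadeh, Gatmiry and Ozdaglar (2023) prove local convergence of hard clustering and of symmetric two-component EM, respectively. Kong et al. (2020) and Su, Xu and Yang (2022) obtain global guarantees through a separate spectral or moment-based phase. Their estimators need far less signal than we assume, but their results do not describe EM without that phase.

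**Mixture models and the EM algorithm:** For mixed regression, Kwon et al. (2019) prove global convergence with two symmetric components. Kwon and Caramanis (2020) prove local convergence for general $K$. For Gaussian mixtures, global results beyond two components include over-parameterized gradient EM (Zhou et al., 2025) and univariate mixtures with free weights (arXiv:2612.34252). We treat exactly $K$ components with fixed equal weights, in any dimension $d\ge K-1$.

**Structure of local optima:** Qian, Zhang and Chen (2020) and Chen et al. (2020) classify the local optima of $k$-means and of Gaussian mixtures. In such optima one component fits several clusters, several fit one, or a component is almost empty. Our proof starts with an analogous classification. Its main new content is that, for regressions, the last two patterns cannot be stable. The trap in Theorem 4.4 follows the pattern of Jin et al. (2016), and our saddle-avoidance argument adapts that of Lee et al. (2016).

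## 3 Problem Setup and EM Algorithm

### 3.1 The FMLR model

Let $K\ge2$ and $\theta^*=(a_1,\dots,a_K)\in(\mathbb R^d)^K$. Each client independently draws $Z$ uniformly from $[K]$ and observes
$$X\in\mathbb R^{n\times d},\qquad Y=Xa_Z+\sigma\xi .$$
The entries of $G=(X,\xi)$ are independent standard Gaussians, independent of $Z$. The noise level $\sigma>0$ is known.

### 3.2 Notation

- $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest distances between the $a_k$, and $\mathrm{SNR}=\Delta_{\min}/\sigma$.
- A *source* is a true index $k$. A *component* is an index $l$ of the fitted parameter $\theta=(\theta_1,\dots,\theta_K)$.
- $\mathbb E_k$ is expectation given $Z=k$, and $\bar{\mathbb E}=\sum_k\mathbb E_k$.
- $r_l=Y-X\theta_l$, $\;q_l=|r_l|^2/(2\sigma^2)$, and $w_l=e^{-q_l}/\sum_je^{-q_j}$.
- Under source $k$ we have $r_l=Gu_l$, where $u_l=(a_k-\theta_l,\sigma)\in\mathbb R^{d+1}$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$.
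- $p_{lk}=\mathbb E_kw_l$, and $\mu_l=\sum_kp_{lk}$ is the *mass* of $l$.
- $N=\|G\|_F$, $\;\hat x=x/|x|$, and $f(x)=\log(1+e^x)$.

The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 3.3 EM Algorithm

Up to normalization, the population log-likelihood and EM update are
$$L(\theta)=\bar{\mathbb E}\log\sum_le^{-q_l},\qquad M(\theta)_l=A_l^{-1}\bar{\mathbb E}[w_lX^\top Y],\qquad A_l=\bar{\mathbb E}[w_lX^\top X].$$
The empirical versions $L_m$ and $M_m$ replace $\bar{\mathbb E}$ by $K$ times the average over the $m$ clients. Put $A=\operatorname{diag}(A_1,\dots,A_K)$.

**Proposition 3.1 (EM identities).** *Define $B\succeq0$ by $\delta^\top B\delta=\bar{\mathbb E}\operatorname{Var}_{l\sim w}\langle X\delta_l,r_l\rangle$. Then*
$$\sigma^2\nabla_lL=\bar{\mathbb E}[w_lX^\top r_l],\qquad \sigma^4\nabla^2L=B-\sigma^2A,\qquad M(\theta)=\theta+\sigma^2A^{-1}\nabla L .$$
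*At a fixed point, $DM=\sigma^{-2}A^{-1}B$. If only some components are updated and $D$ is the resulting displacement, then $L$ increases by at least $D^\top AD/(2\sigma^2)$. The same statements hold empirically when $mn\ge d$.*

We call $\theta$ *stable* if $\nabla L(\theta)=0$ and $\nabla^2L(\theta)\preceq0$. Equivalently, $\theta$ is a fixed point at which $DM$ has no eigenvalue above one. A local maximum is *spurious* if it is not a relabelling of $\theta^*$.

## 4 Main Results

We replace the assumption on the initialization by one on the geometry of the truth.

**Assumption 4.1 (General position).** The vectors $a_1,\dots,a_K$ are affinely independent. We write
$$h=\min_k\operatorname{dist}\big(a_k,\operatorname{aff}\{a_j:j\ne k\}\big),\qquad \kappa=\Delta_{\max}/h .$$

This holds for almost every $\theta^*$ when $d\ge K-1$. For a regular simplex, $\kappa\le\sqrt2$.

**Theorem 4.2 (Population landscape).** *There is an absolute constant $C$ such that, under Assumption 4.1, if*
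$$n\ge(K\kappa)^C\qquad\text{and}\qquad \mathrm{SNR}\ge(K\kappa)^{Cn},$$
*then the only stable points are the relabellings of $\theta^*$. At these points $\nabla^2L\prec0$.*

The conditions do not involve $d$. They allow $n\ll d$, so that no client can estimate its own regression vector.

**Theorem 4.3 (Global convergence of empirical EM).** *Assume the hypotheses of Theorem 4.2 and fix any ball in $(\mathbb R^d)^K$. Almost surely, for all large $m$, there is a local maximizer $\hat\theta_m$ of $L_m$ such that empirical EM converges to a relabelling of $\hat\theta_m$ from Lebesgue-almost every point of the ball. Moreover, $|\hat\theta_m-\theta^*|=O_P(m^{-1/2})$.*

This statement is asymptotic in $m$. We do not bound the number of clients or iterations required.

The intuition is as follows. If one component fits two sources, then another component is redundant. A redundant component at distance $D$ from those sources still wins one of their clients whenever all $n$ covariate vectors are nearly orthogonal to its error. The probability of this decays like $(\Delta_{\min}/D)^n$ and, unlike in a Gaussian mixture, does not vanish as $\sigma\to0$. Each such client offers a gain of order $\mathrm{SNR}^2$, whereas abandoning a duplicated source costs only a constant. The next result shows that the balance can also go the other way.

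**Theorem 4.4 (Traps below the threshold).** *Let $K\ge3$ and $n\ge C\log K$. Label the sources so that $|a_1-a_2|=\Delta_{\min}$, and put $\varrho=\min_{k\neq3}|a_3-a_k|/\Delta_{\min}\ge1$. If*
$$100\le\mathrm{SNR}\le\frac{(3/4+\varrho^2/2)^{n/4}}{10\sqrt K},$$
*then $L$ has a spurious local maximum. Almost surely, for all large $m$, there is a nonempty open set of initializations from which empirical EM never comes within $\Delta_{\min}/3$ of a relabelling of $\theta^*$.*

For fixed $\theta^*$ and $n$, let $\mathrm{SNR}_*$ be the supremum of the SNRs at which a spurious local maximum exists.

**Corollary 4.5 (The threshold).** *Under Assumption 4.1, if $K\ge3$ and $n\ge(K\kappa)^C$, then*
$$e^{cn}\le\mathrm{SNR}_*\le(K\kappa)^{Cn}.$$
*If, in addition, $K=3$ and the triangle has sides $\Delta_{\min},\Delta_{\max},\Delta_{\max}$, then, up to absolute constants,*
$$\log\mathrm{SNR}_*\asymp n\log(2\Delta_{\max}/\Delta_{\min}).$$

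## 5 Conclusions and future work

For affinely independent regressions with enough observations per client, federated EM has no traps at sufficiently low noise. The noise level at which the traps disappear is exponentially small in $n$, with a base that can be as large as a power of $\Delta_{\max}/\Delta_{\min}$. Three questions remain.

- **Local sample size:** We have not optimized the polynomial condition on $n$, and we do not know the smallest $n$ that suffices.
- **Rates:** It would be useful to quantify the number of clients and rounds in Theorem 4.3.
- **Low dimensions:** Assumption 4.1 excludes $d<K-1$.

## Appendix A: Proofs for Section 3

*Proof of Proposition 3.1.* The identities follow by differentiating under the expectation. By Jensen's inequality,
$$L(\theta+D)-L(\theta)\ge\bar{\mathbb E}\sum_lw_l\,[q_l(\theta)-q_l(\theta+D)]=\langle\nabla L,D\rangle-\frac{D^\top AD}{2\sigma^2}.$$
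Substitute $D_l=\sigma^2A_l^{-1}\nabla_lL$ for the updated components and $D_l=0$ for the others. ∎

## Appendix B: Proofs for Section 4

Derivatives of $L$ at $\theta$ in a direction $\delta$ involve $X$ only on the span of the $a_k$, $\theta_l$ and $\delta_l$. In Section B.1 and Appendix C we may therefore assume $d\le3K$.

### B.1 Proof of Theorem 4.2

Rescale and translate so that $h=1$ and $|a_k|\le\kappa$. Let $\pi_k$ be the barycentric coordinates, extended to $\mathbb R^d$ by orthogonal projection. They are affine and 1-Lipschitz. For $S\subset[K]$, let $b(S)$ be the average of $\{a_k:k\in S\}$.

Put $Q=K\kappa$, $\beta=Q^{-C_0}$ and $\tau=Q^{-C_1}$. Here $C_0$ is a large absolute constant, and $C_1$ is chosen much larger afterwards. The hypotheses let us assume
$$n\ge\tau^{-24},\qquad\sigma\le\tau^n .$$
We write $x\lesssim y$ for $x\le Q^{O(1)}y$. The exponent never depends on $C_1$, and through Step 3 it does not depend on $C_0$.

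Let $\theta$ be stable. The $l$-th diagonal block of the Hessian and Lemma C.2 give, for all $l,k$ and every unit $e\in\mathbb R^d$,
$$\mathbb E_k[w_l(1-w_l)\langle Xe,r_l\rangle^2]\le CK^2\sigma^2n\mu_l.\tag{1}$$

#### Step 1: Assignments are nearly deterministic

Say that $l$ *sits at* $k$ if $|\theta_l-a_k|<\tau^{-3}\sigma$. We claim that otherwise
$$p_{lk}(1-p_{lk})\le\tau^2\mu_l+(6\tau)^n.\tag{2}$$

Let $\psi$ be a $\tau^{-1}$-Lipschitz function into $[0,1]$ that equals one on $[2\tau,1/(2\tau)]$ and vanishes outside $[\tau,1/\tau]$. Under source $k$, put
$$\chi(G)=\psi\Big(\frac{|\xi|}{\sqrt n}\Big)\prod_j\psi\Big(\frac{|r_j|}{\sqrt n\,|u_j|}\Big).$$
Then $|\nabla\chi|\le1$ and $\mathbb P(\chi\ne1)\le(5\tau)^n$. Also,
$$|\nabla_Gw_l|\le\sigma^{-2}w_l\sum_{j\ne l}w_j\big(|r_j||u_j|+|r_l||u_l|\big).$$

Consider the support of $\chi$. If $|u_j|\le2\tau^{-2}|u_l|$, the bracket is at most $5\tau^{-5}\sqrt n|u_l|^2$. Otherwise $|r_j|\ge2|r_l|$ and $|r_j|^2\ge4n\sigma^2/\tau^2$. The whole $j$-th term is then at most $2\sigma^{-2}|r_j|^2e^{-3|r_j|^2/(8\sigma^2)}\le\tau^n$.

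We have $p_{lk}(1-p_{lk})=\mathbb E_k[w_l(1-w_l)]+\operatorname{Var}_kw_l$. Applying Lemma C.1(c) to $\chi w_l$ therefore gives
$$p_{lk}(1-p_{lk})\le C\tau^{-5}\sqrt n\,\sigma^{-2}|u_l|^2\,\mathbb E_k[\chi w_l(1-w_l)]+(6\tau)^n .$$
Take $e$ along $a_k-\theta_l$. On the support of $\chi$ we have $\sigma|\xi|\le\tau|r_l|$, so
$$\langle Xe,r_l\rangle=\frac{|r_l|^2-\sigma\langle\xi,r_l\rangle}{|a_k-\theta_l|}\ge\tfrac12\tau^2n|u_l|.\tag{3}$$
By (1), the first term of the preceding bound is at most $\tau^{-10}n^{-1/2}\mu_l$. This proves (2).

#### Step 2: Cells

Call $l$ *active* if $\mu_l\ge\tau^{n/2}$, and *faint* otherwise. Say that $l$ *owns* $k$ if $p_{lk}\ge1-\tau$. The *cell* $S_l$ of an active component consists of the sources that it owns or sits at. By (2),
$$p_{lk}\le\tau\min(1,\mu_l)\qquad\text{for }k\notin S_l .$$
Cells are nonempty because $\max_kp_{lk}\ge\mu_l/K$. They cover $[K]$ because $\max_lp_{lk}\ge1/K$.

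Since $\mathbb E_k[X^\top r_l]=n(a_k-\theta_l)$, stationarity and Lemma C.2 give
$$\Big|\sum_{k\text{ owned by }l}(a_k-\theta_l)\Big|\lesssim\tau(1+|\theta_l|).$$
So an owner lies near the barycentre of the sources it owns. The coordinate $\pi_k$ shows that $|a_k-b(S)|\ge1/2$ unless $S=\{k\}$. Hence an active component sitting at $k$ has cell $\{k\}$, and every active component satisfies
$$|\theta_l-b(S_l)|\lesssim\tau.\tag{4}$$

By Lemma C.4, an owner of $k$ is the unique nearest component to $a_k$. If $k$ lies in the cells of two components, both must therefore sit at $k$. Thus the distinct cells partition $[K]$, and a *shared* cell is a singleton at which all its components sit.

Suppose first that all cells are singletons. After relabelling, $\rho=\max_l|\theta_l-a_l|\lesssim\tau$. Lemma C.3 with $2\varepsilon=1/(2|v|^2)$ gives $p_{jk}\le(4\rho+4\sigma)^n$ for $j\ne k$. Stationarity now gives $\rho\lesssim(4\rho+4\sigma)^n$, and hence $\rho\le\sigma$.

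Throughout the convex set $\{\rho\le\sigma\}$ we have $A\succeq nI/2$. On this set, Cauchy–Schwarz also gives $\|B\|\lesssim n^2(8\sigma)^{n/2}$. So $\nabla^2L\prec0$ there. Since $\theta^*$ maximizes $L$, it follows that $\theta=\theta^*$.

It remains to reach a contradiction when some cell has at least two elements. We call such a cell *large*.

#### Step 3: Active components are isolated

We claim that no cell is shared, and that every faint component is at distance at least $\beta^4$ from every active one.

Suppose not. If a cell is shared, let $P$ be the set of its components and choose $l\in P$. Otherwise let $P=\{l,l'\}$, where $l$ is active, $l'$ is faint and $|\theta_l-\theta_{l'}|<\beta^4$. Let $\rho$ be the diameter of $\{\theta_j:j\in P\}$.

*Choice of source.* Take $i\ne i'$ in a large cell $S$. Unless $S_l=S=\{i,i'\}$, the vector $a_{i'}-b(S_l)$ is at distance at least $1/2$ from the span of $a_i-b(S_l)$. To see this, use $\pi_{i'}$ if $S_l\ne S$, and otherwise use $\pi_{i'}-\pi_{i''}$ for a third element $i''\in S$.

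In the exceptional case, $\theta_{l'}-\theta_l$ makes an angle of at least $\pi/4$ with the line through $a_i$ and $a_{i'}$. Otherwise $l'$ would be nearer than the owner to one of these sources.

In all cases, under one of the two sources, say $i$, there is a unit vector $e\perp u_l$ such that the numbers $\langle e,u_j\rangle$, $j\in P$, have range $\gtrsim\rho$. Work under this source. Call $j$ *remote* if $\operatorname{dist}(u_j,\mathbb Ru_l)\ge1/(2K)$. Every active $j\notin P$ is remote, by (4) and the coordinate $\pi_k$ for any $k\in S_j\setminus\{i\}$.

*A one-dimensional section.* Put $y=G\hat u_l$ and $\eta=\langle\hat y,Ge\rangle$, and write $G=G_0+\eta\hat ye^\top$. Then $\eta$ is standard normal and independent of $G_0$. Let $\mathcal E$ be the following event, which depends only on $G_0$:

- $\beta\sqrt n/2\le|y|\le\beta\sqrt n$;
- $|G_0^\top\hat y|\le2\beta\sqrt n$ and $\|G_0\|_F\le4\sqrt{Kn}$;
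- for each remote $j$, the part of $r_j$ orthogonal to $y$ has norm at least $\sqrt n/(4K)$.

Conditioning on $y$ and using Lemma C.1(a) gives $\mathbb P(\mathcal E)\ge(\beta/6)^n$. On $\mathcal E$, no remote component has the smallest residual. For $j\in P$ and $|\eta|\le\sqrt n$,
$$|r_j|^2-|r_l|^2=2|r_l|\big(\eta\langle e,u_j\rangle+O(\beta\rho\sqrt n)\big).$$
Let $I_\pm=\pm[\sqrt n/2,\sqrt n]$. If $\rho>0$, the choice of $\beta$ ensures that no index minimizes the residual over $P$ at both a point of $I_+$ and a point of $I_-$. If $\rho=0$, all members of $P$ always tie.

*The case $P=\{l,l'\}$.* Throughout one of $I_\pm$, the residual of $l'$ is no larger than any active residual. Some faint component then has weight at least $1/K$. The total faint mass is thus at least $(\beta/6)^ne^{-n}/K>K\tau^{n/2}$, a contradiction.

*The case of a shared cell.* Here $\rho\le2\tau^{-3}\sigma$. Discard those $G_0$ for which, at every $\eta\in I_+$, a faint component has the smallest residual. The same mass bound shows that this discards less than half of $\mathcal E$. For each remaining $G_0$, connectedness of $[-\sqrt n,\sqrt n]$ gives a value of $\eta$ at which the smallest residual is attained either

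1. by two members of $P$, with no faint minimizer anywhere on the interval, or
2. by a faint component and a member of $P$.

Let $j$ be a tied member of $P$ in case 1, and the faint component in case 2. As functions of $\eta$, residual norms are $\rho$-Lipschitz within $P$ and 1-Lipschitz for all non-remote components. Both tied weights therefore stay above $1/(3K)$ on an interval of length $\tau^3\sigma/n$ in case 1, and of length $\sigma^2/n$ in case 2.

On that interval $|r_j|$ is within one of $|r_l|\ge\beta\sqrt n/6$. Since $j$ is not remote, this forces $|u_j|\le\beta^{-2}$. The identity in (3) then gives $\langle Xe_j,r_j\rangle\ge1$ for the unit vector $e_j$ along $a_i-\theta_j$.

One of the two cases occurs, for a fixed $j$, with probability at least $(\beta/7)^n$. The density of $\eta$ exceeds $e^{-n}$ on the interval. So (1) implies
$$(\beta/20)^n\tau^3\sigma/n\le CK^3n\sigma^2\qquad\text{or}\qquad(\beta/20)^n\sigma^2/n\le CK^2n\sigma^2\tau^{n/2}.$$
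Both inequalities are false, which proves the claim.

#### Step 4: Locating the faint components

There are fewer than $K$ cells and none is shared, so faint components exist. Let $l$ be one of smallest norm, and put $s=\max(1,|\theta_l|)$. Let $\omega_l$ be its weight in the submodel consisting of $l$ and the active components. Define $t$ by
$$(t/s)^n=\max_k\mathbb E_k\omega_l .$$
The weight $\omega_l$ is at most the total faint weight, so $t/s\le2\sqrt\tau$. Since $\theta$ is stationary, Lemma C.5 gives $s\le\min\{t,1/(10Q)\}^{-C}$. Together these bounds yield, for an absolute $c\in(0,1/4)$,
$$t\le\tau^c,\qquad s\le t^{-C}.\tag{5}$$

Fix a source and let $D=\min_{j\text{ active}}\operatorname{dist}(u_j,\mathbb Ru_l)$. By Lemma C.1(a), the event $|r_l|\le D\sqrt n/8$ has probability at least $(D/(120\kappa s))^n$. Given $r_l$, all active residuals exceed $D\sqrt n/8$ with probability at least $1/2$. Hence $D\le200\kappa t$.

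Write $\approx$ for equality up to an error $\lesssim\tau^cs$. The bound on $D$ shows that, for each $k$ in a large cell, there are a cell $T_k$ and a scalar $\alpha_k$ with
$$\theta_l\approx b(T_k)+\alpha_k\big(a_k-b(T_k)\big).\tag{6}$$
Step 3 implies $|\theta_l-b(T_k)|\gtrsim s$, so $|\alpha_k|\gtrsim s$.

Take $i\ne i'$ in the same cell. The function $\pi_i-\pi_{i'}$ vanishes at the barycentre of every cell. By (6) with $k=i$, its value at $\theta_l$ is $\approx\alpha_i$. Any $k\notin\{i,i'\}$ in a large cell would give the value $\approx0$, so there is no such $k$.

Thus the only large cell is a pair, say $\{1,2\}$, and **$l$ is the only faint component**. If neither $T_1$ nor $T_2$ were this pair, (6) would give both $\pi_1(\theta_l)\approx\alpha_1$ and $\pi_1(\theta_l)\approx0$. Therefore
$$\theta_l\approx b(\{1,2\})+\alpha(a_1-a_2),\qquad|\alpha|\gtrsim s.\tag{7}$$

Now fix any source $k$. We will show that it contributes a strictly positive amount to $\operatorname{tr}\nabla_l^2L$. Let $o$ be the active component whose cell contains $k$, and put
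$$v=u_o,\qquad x=v-u_l=\theta_l-\theta_o,\qquad z=-v-u_l=x-2v .$$
From (4) and (7),
$$s\lesssim|x|\lesssim s,\quad|z|\lesssim|x|,\quad\operatorname{dist}(v,\mathbb Rx)\lesssim\tau^c,\quad\operatorname{dist}(u_j,\mathbb Rx)\gtrsim1\ \ (j\ne l,o).\tag{8}$$
For the last bound, use $\pi_{k'}$ when $S_j=\{k'\}$, and $\pi_1-\pi_2$ when $S_j=\{1,2\}$.

Let $\varphi$ be the angle between $x$ and $z$. We have $\langle x,z\rangle=|u_l|^2-|v|^2>0$, by ownership if $k\le2$ and by Step 3 otherwise. The last coordinate of $z$ is $-2\sigma$. Hence
$$0<\varphi<\pi/2,\qquad 2\sigma\le|z|\sin\varphi.\tag{9}$$

To bound $\varphi$, let $e$ be the unit vector along the part of $z$ orthogonal to $x$, and put $y=G\hat x$. Consider the event
$$|y|\le\sqrt n\min(\sin\varphi,\tau^{1/4}),\qquad-2\sqrt n\le\langle\hat y,Ge\rangle\le-\sqrt n .$$
On this event $|r_l|^2-|r_o|^2=\langle Gx,Gz\rangle\le0$. By (8), with conditional probability at least $1/2$, we also have $|r_o|\lesssim\tau^c\sqrt n$ and $|r_j|\gtrsim\sqrt n$ for all $j\neq l,o$. Then $l$ has the smallest residual.

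It follows that $\min(\sin\varphi,\tau^{1/4})\le Ct/s$. Since $t/s\le2\sqrt\tau$, this means $\varphi\le Ct/s$. By (5), the quantity $\zeta=s\varphi$ satisfies
$$\zeta\le C\tau^c,\qquad\zeta^{C}\le\varphi\le\zeta.\tag{10}$$

#### Step 5: Curvature against one competitor

By Lemma C.4,
$$\Lambda:=|r_o|^2-|r_l|^2=\lambda_+V_+-\lambda_-V_-,\qquad\lambda_\pm=\tfrac12\big(|x||z|\mp\langle x,z\rangle\big).$$
Here $V_\pm=|Ge_\pm|^2$ are independent $\chi^2_n$ variables, and $e_\pm$ are the unit vectors along $\hat x\mp\hat z$. We have $\lambda_+/\lambda_-=\tan^2(\varphi/2)$, and $\sigma^2\lesssim\lambda_+$ by (8) and (9).

Put $g=\mathbb Ef(\Lambda/2\sigma^2)$ and $\nu=\min(|x|,|z|)$. We claim that, as a function of $\theta_l$,
$$\operatorname{tr}\nabla^2g\ge g/\nu^2.\tag{11}$$

Let $\mathbb E_*$ denote expectation tilted by $f(\Lambda/2\sigma^2)/g$. Differentiating the densities of $\lambda_\pm V_\pm$ gives
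$$\alpha_+:=\frac{\partial\log g}{\partial\log\lambda_+}=\frac{\mathbb E_*V_+-n}2,\qquad\alpha_-:=-\frac{\partial\log g}{\partial\log\lambda_-}=\frac{n-\mathbb E_*V_-}2 .$$
Both are nonnegative because $f$ is increasing. Also $\alpha_+-\alpha_-\le1$, because $af'(a)\le f(a)$ for all real $a$. Hence $\alpha_-\le n/2$ and $\mathbb E_*V_+\le2n+2$.

On $\{\Lambda\ge0\}$ we have $V_-\le\lambda_+V_+/\lambda_-$, and on $\{\Lambda<0\}$ we have $f\le2f'$. Therefore
$$\mathbb E_*V_-\le\frac{\lambda_+\mathbb E_*V_++4\sigma^2\alpha_-}{\lambda_-}\le\frac n2,\qquad\text{so}\qquad\alpha_-\ge\frac n4 .$$

*Any direction.* Let primes denote derivatives along a unit direction. Then $|\lambda_-'|\le C\lambda_-/\nu$ and $|\lambda_-''|\le C\lambda_-/\nu^2$. Moreover $\lambda_+=H^2/\lambda_-$, where $H=|x\wedge v|$ is positive and convex in $\theta_l$. Thus
$$\frac{\lambda_+''}{\lambda_+}\ge2\Big(\frac{H'}H\Big)^2-4\frac{H'}H\frac{\lambda_-'}{\lambda_-}-\frac C{\nu^2}\ge-\frac C{\nu^2}.$$
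Since $g$ is convex in $(\lambda_+,\lambda_-)$,
$$g''/g\ge\alpha_+\lambda_+''/\lambda_+-\alpha_-\lambda_-''/\lambda_-\ge-Cn/\nu^2 .$$

*The direction $\hat x$.* Here $(\log\lambda_\pm)'=1/|x|\mp1/|z|$ and $|(\log\lambda_\pm)''|\le C/\nu^2$. Consequently
$$(\log g)'\le\frac1{|x|}-\frac n{4|z|},\qquad\text{so}\qquad|(\log g)'|\gtrsim\frac n\nu .$$
The Hessian of $\log g$ in $(\log\lambda_+,\log\lambda_-)$ is a covariance matrix minus $\frac12\operatorname{diag}(\mathbb E_*V_+,\mathbb E_*V_-)$. It is therefore at least $-2nI$, which gives $(\log g)''\ge-Cn/\nu^2$. Hence $g''/g\gtrsim n^2/\nu^2$.

Summing over an orthonormal basis containing $\hat x$ proves (11), since $d\le3K$.

#### Step 6: The other competitors are negligible

Let $\varpi=f'(\Lambda/2\sigma^2)$ and $W=\sum_{j\ne l,o}w_j$. Then $w_l\le\varpi$, and
$$w_l(1-w_l)\ge w_lw_o\ge\varpi(1-\varpi)(1-2W).$$
By Proposition 3.1, source $k$ contributes at least $\operatorname{tr}\nabla^2g-\mathcal R$ to $\operatorname{tr}\nabla_l^2L$, where
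$$\mathcal R=2\sigma^{-4}|u_l|^2\,\mathbb E\big[e^{-|\Lambda|/2\sigma^2}WN^4\big].$$

Condition on $G'=G(I-e_-e_-^\top)$ and on the direction of $Ge_-$. We have $\int e^{-|\Lambda|/4\sigma^2}dV_-\le8\sigma^2/\lambda_-$. Writing $\phi_n$ for the $\chi^2_n$ density, we obtain
$$\mathcal R\le\frac{16|u_l|^2}{\sigma^2\lambda_-}\,\mathbb E\sup_{V_-}\Big\{\phi_n(V_-)\,e^{-|\Lambda|/4\sigma^2}WN^4\Big\}.\tag{12}$$
Put $v_0=n\varphi^2\zeta^{-1/5}$, and note that $N^2=V_-+\|G'\|_F^2$. We distinguish three cases, using (10) in each.

- The event $\|G'\|_F^2>n\zeta^{-1/10}$ contributes at most $\varphi^{2n}$ to the expectation, by the $\chi^2$ tail bound.
- Off that event, $V_->v_0$ implies $|\Lambda|/4\sigma^2\ge\lambda_-v_0/8\sigma^2\ge n\zeta^{-1/10}$. This case also contributes at most $\varphi^{2n}$.
- In the remaining case, $\phi_n(V_-)\le C^n(\varphi\zeta^{-1/10})^{n-2}$. Since $|\langle v,e_+\rangle|\lesssim\zeta$, we have $|r_o|\le\zeta^{4/5}\sqrt n$. Suppose that $|G'u_j|\ge\sqrt{\zeta n}$ for all $j\ne l,o$. Then $W\le Ke^{-n\zeta/4\sigma^2}\le\varphi^{3n}$, because $\sigma\lesssim\zeta$ by (9). As $|e_--\hat x|\le\varphi$, (8) and Lemma C.1(a) show that this supposition fails with probability at most $(Q^{O(1)}\sqrt\zeta)^n$.

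The expectation in (12) is therefore at most $\varphi^n\zeta^{n/3}$. In the other direction, the event $\{V_+\ge n/2,\ V_-\le n\varphi^2/16\}$ gives $g\ge\lambda_+\sigma^{-2}(\varphi/20)^n$. Since $\lambda_+\lambda_-\ge|x|^2\nu^2\varphi^2/16$ and $|u_l|\lesssim|x|$,
$$\frac{\mathcal R}{g/\nu^2}\le Q^{O(1)}\varphi^{-2}20^n\zeta^{n/3}<1 .$$
By (11), every source contributes positively to $\operatorname{tr}\nabla^2_lL$. This contradicts stability. ∎

### B.2 Proof of Theorem 4.3

We keep the normalization $h=1$. In this proof, constants may depend on all model parameters.

#### Population trajectories are bounded

Jensen's inequality and the optimality of the M-step give $L(M(\theta))\ge-\bar{\mathbb E}|Y|^2/(2\sigma^2)$. By Lemma C.1(a), $L\to-\infty$ as $\min_l|\theta_l|\to\infty$. So after one step, at least one component lies in a fixed ball.

Split the components into nonempty sets $O$ and $F$, with $\theta_O$ in a bounded set. Put
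$$s=\min_{l\in F}|\theta_l|,\qquad\Gamma_F=L-\bar{\mathbb E}\log\sum_{j\in O}e^{-q_j}.$$
On $\{|r_l|\le\sigma\sqrt n\}$ we have $w_l\ge e^{-n/2}/K$. Lemmas C.1–C.3 then give
$$c(1+s)^{-n}\le\Gamma_F\le C(1+s)^{-n},\qquad|\nabla_O\log\Gamma_F|\le C.\tag{13}$$
The same event shows that Lemma C.5 applies, with a fixed $t$, whenever $s$ is large. Such a point is not stationary. An unbounded sequence of fixed points would have a subsequence of this form, so the set of fixed points is bounded.

Take $\delta$ from Lemma C.5. By Proposition 3.1 and Cauchy–Schwarz, updating only $F$ raises $L$ by at least $\sigma^2\langle\nabla L,\delta\rangle^2/(2\delta^\top A\delta)\ge cs^{-n}$. Thus, for large $s$,
$$\text{updating only }F\text{ multiplies }\Gamma_F\text{ by at least }1+c.\tag{14}$$

Suppose that a trajectory $\theta^{(T)}$ is unbounded. Choose an inclusion-maximal nonempty $F$ for which $\min_{l\in F}|\theta_l^{(T)}|$ is unbounded. Its complement $O$ is nonempty, and $\theta_O$ stays bounded along any sequence of times at which all of $F$ diverges. By (13), $\inf_T\Gamma_F(\theta^{(T)})=0$. Choose times $T\to\infty$ with
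$$\Gamma_F(\theta^{(T+1)})<\Gamma_F(\theta^{(T)}),\qquad\Gamma_F(\theta^{(T+1)})\to0 .$$

Because $w_l\ge e^{-q_l}/K$, all of $F$ diverges at the times $T+1$. The same inequality gives $A_l\succeq cI$ for bounded $\theta_l$. The increments of $L$ tend to zero, so by Proposition 3.1 bounded components move by $o(1)$.

Hence all of $F$ also diverges at the times $T$, while $\theta_O$ is bounded and moves by $o(1)$. Apply the displacement of $F$ first and that of $O$ second. By (14) and (13), $\Gamma_F$ is multiplied by at least $1+c-o(1)$, a contradiction.

Every population trajectory is therefore bounded. Its steps tend to zero, so its limit points are fixed points.

#### Passing to the sample

Enlarge the given ball to a closed ball $\mathcal B$ whose interior contains all population fixed points. Each point of $\mathcal B$ is mapped into this interior by some iterate $M^T$ with $T\ge1$.

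The uniform law of large numbers gives, almost surely, $L_m\to L$ in $C^2$ and $M_m\to M$ in $C^1$ on compact sets. By compactness, for large $m$, every empirical trajectory from $\mathcal B$ returns to $\mathcal B$ within a uniformly bounded time. These trajectories therefore stay in one compact set $\mathcal B'$.

By Theorem 4.2, for large $m$, $L_m$ is strongly concave near $\theta^*$ and has a unique stationary point $\hat\theta_m$ there. The central limit theorem for $\nabla L_m(\theta^*)$ gives the stated rate. At every stationary point in $\mathcal B'$ other than the relabellings of $\hat\theta_m$, the Hessian of $L_m$ has a positive eigenvalue.

We use Theorem 3.2 of Absil, Mahony and Andrews (2005). For a real-analytic $\Phi$, it states that a bounded sequence converges if
$$\Phi(x_{T+1})-\Phi(x_T)\ge c|\nabla\Phi(x_T)||x_{T+1}-x_T|$$
and if equal consecutive values imply equal consecutive points. Proposition 3.1 verifies these conditions for $\Phi=L_m$ on $\mathcal B'$. So each empirical trajectory from $\mathcal B$ converges to a fixed point.

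#### Unstable limits have measure zero

At an unstable fixed point, $DM_m$ is self-adjoint for the inner product given by the empirical $A$. Its eigenvalues lie in $[0,1]$ on a subspace $E^c$. They are at least $1+3\varepsilon$, for some $\varepsilon>0$, on the nonzero orthogonal complement $E^u$.

Take a closed ball around the fixed point on which the Jacobian varies by at most $\varepsilon/2$. Suppose the difference $D$ of two points in this ball satisfies $|D^u|\ge|D^c|$. Then so does the difference of their images, and $|D^u|$ grows by a factor of at least $1+2\varepsilon$. The closed set of points that remain in the ball forever thus meets each translate of $E^u$ at most once, so it is null.

Next, $B\succ0$ at $\theta^*$. Indeed, $\delta^\top B\delta=0$ forces the variables $\langle X\delta_l,r_l\rangle$ to coincide almost surely. Their terms linear in $\xi$ show that all $\delta_l$ are equal. Then $\langle X\delta_1,X(a_1-a_2)\rangle=0$ almost surely, so $\delta=0$.

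Thus, for large $m$, the analytic function $\det DM_m$ is not identically zero. Preimages of null sets under $M_m$ are therefore null. Cover the unstable fixed points by countably many of the balls above, and take all iterated preimages of the corresponding null sets. This completes the proof. ∎

### B.3 Proof of Theorem 4.4

Write $\Delta=\Delta_{\min}$ and $\theta^0=(\frac{a_1+a_2}2,a_3,a_3,a_4,\dots,a_K)$. Let $U$ be the product of the closed balls of radius $\Delta/100$ around these vectors. Put $P=\{2,3\}$ and $O=[K]\setminus P$, and write $L=L_O+L_P+R$, where
$$L_O=\sum_{k\ne3}\mathbb E_k\log\sum_{l\in O}e^{-q_l},\qquad L_P=\mathbb E_3\log\sum_{l\in P}e^{-q_l}.$$

On $U$, each source has a component $o$ with $|u_o|\le0.52\Delta$; for source 3, both members of $P$ qualify. Every other component has $|u_l|\ge0.85\Delta$. If exactly one of $k=3$ and $l\in P$ holds, then $|u_l|\ge0.85\varrho\Delta$. For component 1, these bounds follow from the parallelogram law.

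Lemma C.3 with $2\varepsilon=(1.04\Delta)^{-2}$ gives
$$0\le R\le4K\,\mathrm{SNR}^2(3/4+\varrho^2/2)^{-n/2}\le1/25 .$$
It also shows that $L_O$ exceeds the quadratic $-\sum_{k\ne3}\mathbb E_kq_o$ by an amount between $0$ and $2K^2\mathrm{SNR}^2(5/4)^{-n/2}$. Moving a component of $O$ to its boundary lowers this quadratic by at least $n\,\mathrm{SNR}^2/20000$. So $L_O$ falls by at least one from its value at $\theta^0$.

The difference $L_P(\theta^0)-L_P(\theta)$ is the Kullback–Leibler divergence from the law of source 3 to the equal mixture of the two components in $P$. Suppose one of them is on its boundary, and hence at least $\sigma$ from $a_3$. The event $|Y-Xa_3|^2>\frac32n\sigma^2$ has probability at most $0.01$ under the first law and at least $0.49$ under the second. By Pinsker's inequality, the divergence exceeds $1/4$.

Every boundary point of $U$ is therefore improved by resetting $\theta_O$ or $\theta_P$ to its value in $\theta^0$. The maximum $L^\circ$ over $U$ is attained only in the interior. No component in $U$ is within $\Delta/3$ of $a_1$, so these local maxima are spurious.

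The maximizers are fixed points. For small $\varepsilon'>0$, the compact set $\{\theta\in U:L\ge L^\circ-2\varepsilon'\}$ is therefore mapped by $M$ into the interior of $U$. By uniform convergence and monotonicity, for large $m$ the nonempty open set $\{\theta\in\operatorname{int}U:L_m>L^\circ-\varepsilon'\}$ is invariant under $M_m$. ∎

### B.4 Proof of Corollary 4.5

The first statement combines Theorems 4.2 and 4.4, using $\varrho\ge1$. For the isosceles triangle, $\varrho=\Delta_{\max}/\Delta_{\min}$ and $h\ge\sqrt3\Delta_{\min}/2$. Both $\log(K\kappa)$ and $\log(3/4+\varrho^2/2)$ are then of order $\log(2\varrho)$. ∎

## Appendix C: Auxiliary Lemmas

Throughout, $d\le3K$ and $n$ exceeds a large absolute constant.

**Lemma C.1.** *(a) If $y\sim\mathcal N(b,s^2I_n)$, then $\mathbb P(|y|\le ts\sqrt n)\le(2t)^n$. If $b=0$ and $t\le1$, then $\mathbb P(ts\sqrt n/2\le|y|\le ts\sqrt n)\ge(t/5)^n$.*

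*For a locally Lipschitz $\Psi(G)$ with polynomially bounded gradient:*

*(b) $\mathbb E[(|y|^2-n)\Psi]=\mathbb E\langle y,\nabla_y\Psi\rangle$, where $y=Ge$ for a unit vector $e$;*

*(c) $\mathbb E|\Psi-\mathbb E\Psi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\Psi|$.*

*Proof.* Part (a) follows by multiplying volumes by bounds on the density. Part (b) is Gaussian integration by parts. Part (c) is the Gaussian $L^1$ Poincaré inequality (Pisier, 1986). ∎

**Lemma C.2.** *Let $\omega$ be the weight of a component in any submodel with at least two components. If $\Psi=\omega$ or $\Psi=-\log(1-\omega)$, then $\mathbb E_k[\Psi N^2]\le CK^2n\,\mathbb E_k\Psi$.*

*Proof.* The weight of $l$ lies between $1/K$ times $e^{-(q_l-\min_jq_j)}$ and that quantity itself. Likewise, $-\log(1-\omega)$ lies between $1/K$ times $f(\min_{j\ne l}q_j-q_l)$ and that quantity itself. Hence $\Psi(sG)\le Ks^2\Psi(G)$ for $s\ge1$.

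Put $N_0^2=n(d+1)$, and condition on $G/N$, which is independent of $N$. The radius lies in $[N_0/2,2N_0]$ with probability at least $1/2$. For $N>2N_0$ we thus have $\Psi\le8K(N/N_0)^2\,\mathbb E_k[\Psi\mid G/N]$. Conclude using $\mathbb EN^4\le3N_0^4$. ∎

**Lemma C.3.** *Let $\Lambda=|Gv|^2-|Gu|^2$, and suppose $0<2\varepsilon\sigma^2\le1$ and $2\varepsilon|v|^2<1$. Then $\min(1,e^{\Lambda/2\sigma^2})\le e^{\varepsilon\Lambda}$ and $f(\Lambda/2\sigma^2)\le e^{\varepsilon\Lambda}/(2\varepsilon\sigma^2)$. Moreover,*
$$\mathbb Ee^{\varepsilon\Lambda}\le\big[(1-2\varepsilon|v|^2)(1+2\varepsilon|u|^2)\big]^{-n/2}.$$

*Proof.* The first bound is immediate. The second follows from $\log(1+y)\le y^a/a$ for $0<a\le1$. The expectation equals $\det(I-2\varepsilon vv^\top+2\varepsilon uu^\top)^{-n/2}$. Finally, $\det(H+H')\ge\det H\,\det(I+H')$ whenever $0\prec H\preceq I$ and $H'\succeq0$. ∎

**Lemma C.4.** *We can write $|Gv|^2-|Gu|^2=\lambda_+V_+-\lambda_-V_-$ with independent $V_\pm\sim\chi_n^2$, where $\lambda_\pm\ge0$ satisfy $\lambda_+-\lambda_-=|v|^2-|u|^2$ and $\lambda_+\lambda_-=|u\wedge v|^2$. In particular, if $l\ne j$ and $|\theta_l-a_k|\le|\theta_j-a_k|$, then $p_{jk}\le3/4$.*

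*Proof.* Diagonalize $vv^\top-uu^\top$. For the last claim take $v=u_j$ and $u=u_l$. Then $\lambda_+\ge\lambda_-$, so $w_j\le w_l$ with probability at least $1/2$. ∎

**Lemma C.5 (Distant components are attracted).** *Let $\sigma\le1$ and $0<t\le1/(10K)$. Split the components into nonempty sets $O$ and $F$. Suppose that all $a_k$, and all $\theta_j$ with $j\in O$, have norm at most $1/t$. For $l\in F$, let $\omega_l$ be its weight in the submodel $O\cup\{l\}$. Let $l_0\in F$ have the smallest norm $s$. If*
$$s\ge t^{-C}\qquad\text{and}\qquad\max_k\mathbb E_k\omega_{l_0}\ge(t/s)^n,$$
*then some direction $\delta$ supported on $F$ satisfies*
$$\sigma^2\langle\nabla L,\delta\rangle\ge t^C(t/s)^n,\qquad\delta^\top A\delta\le t^{-Cn}s^{-n}.$$

*Proof.* In this proof, $\lesssim$ hides factors $t^{-O(1)}$ with absolute exponents.

Link $l,j\in F$ if $|\theta_l\wedge\theta_j|\le t^{-10}\max(|\theta_l|,|\theta_j|)$. Let $P$ be the connected class of $l_0$, and put $e=\theta_{l_0}/s$ and $y=Xe$. Each $\theta_l$ with $l\in P$ makes an angle $\lesssim1/s$ with the line $\mathbb Re$. Hence
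$$|y|\lesssim(|r_l|+N)/s\qquad(l\in P).\tag{15}$$
Set $\delta_l=-\langle e,\theta_l\rangle e$ for $l\in P$, and $\delta_l=0$ otherwise.

Let $w'$ and $\tilde w$ be the weights in the submodels $O\cup P$ and $O$. Define $\gamma_l=-\log(1-\omega_l)$ and $\gamma=-\log(1-\sum_Pw_l')$, so that $\max_P\gamma_l\le\gamma\le\sum_P\gamma_l$. Put
$$J=\sigma^2\bar{\mathbb E}\gamma,\qquad\mu=\sum_P\bar{\mathbb E}\omega_l\ge(t/s)^n,\qquad R=\sum_P\bar{\mathbb E}[\omega_l|r_l|^2].$$

*Comparing these quantities.* Lemma C.1(b), applied to $\gamma_l$ in the direction $\hat u_l$, gives
$$\mathbb E_k[\omega_l|r_l|^2]\le n\sigma^2\mathbb E_k\gamma_l+\mathbb E_k\Big[\omega_l\sum_{j\in O}\tilde w_j\langle r_j,r_l\rangle\frac{\langle u_j,u_l\rangle}{|u_l|^2}\Big].$$
Summing and using Lemma C.2 yields $R\le KnJ+t^{-O(1)}(R+n\mu)/s$. Also $\mathbb P(|r_l|\le t^2\sqrt n)\le(4t^2/s)^n$, which gives $R\ge t^4n\mu/2$. As $s\ge t^{-C}$, we conclude that
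$$n\mu\lesssim R\lesssim nJ.\tag{16}$$

*The derivative in the submodel.* For $y=Xe$ we have
$$\sigma^2\langle y,\nabla_y\gamma\rangle=-\sum_Pw_l'\langle r_l,y\rangle\langle e,a_k-\theta_l\rangle+\Big(\sum_Pw'_l\Big)\sum_O\tilde w_j\langle r_j,y\rangle\langle e,u_j\rangle .$$
Lemma C.1(b) therefore gives
$$\sum_P\bar{\mathbb E}[w_l'\langle X\delta_l,r_l\rangle]=nJ-\sigma^2\bar{\mathbb E}[\gamma|y|^2]+\mathrm{err},\tag{17}$$
where, by (15), (16) and Lemma C.2,
$$|\mathrm{err}|\lesssim\sum_P\bar{\mathbb E}[\omega_l(|r_l|+N)|y|]\lesssim nJ/s .$$
If $\omega_l\ge1/2$ then $|r_l|\lesssim N$, and otherwise $\gamma_l\le2\omega_l$. So $\gamma_l|r_l|^2\lesssim\gamma_lN^2+\omega_l|r_l|^2$. The same three bounds now give $\sigma^2\bar{\mathbb E}[\gamma|y|^2]\lesssim nJ/s^2$. Thus (17) is at least $nJ/2\gtrsim n(t/s)^n$.

*Restoring the other components.* We have $0\le w_l'-w_l\le\sum_{j\in F\setminus P}\omega_l\omega_j$. Fix $o\in O$ and $\varepsilon=t^2/100$. By Lemma C.3,
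$$\omega_l\omega_j\le\exp\{\varepsilon(2|r_o|^2-|r_l|^2-|r_j|^2)\}.$$
Since $l$ and $j$ are not linked, $|u_l\wedge u_j|\ge t^{-10}|\theta_l|/2$. The determinant bound from the proof of Lemma C.3 shows that the right side has expectation at most $(t^6/|\theta_l|)^n$. Under the corresponding tilted Gaussian law, $|r_l|^2+N^2$ has mean $\lesssim n$.

By (15), replacing $w'$ by $w$ changes (17) by
$$\lesssim n\sum_P\frac{|\theta_l|}s\Big(\frac{t^6}{|\theta_l|}\Big)^n\lesssim n\,t^{5n}(t/s)^n .$$
This is negligible, which proves the first claim. Similarly, (15) and Lemma C.3 give
$$\delta^\top A\delta\lesssim\sum_P\frac{|\theta_l|^2}{s^2}\,\bar{\mathbb E}[\omega_l(|r_l|^2+N^2)]\lesssim n\sum_P\frac{|\theta_l|^2}{s^2}\Big(\frac{t^{-O(1)}}{|\theta_l|}\Big)^n\le t^{-Cn}s^{-n}.\qquad∎$$
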